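\documentclass[aps,pra,10pt,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs,bbm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\begin{document}

\title{Finite-sample limits of randomized measurements for fidelity estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized measurements retain a constant fraction of the quantum Fisher information of every pure state. In the limit of many copies, they therefore estimate a small infidelity almost as well as a projection onto the target. We ask how many copies it takes to reach this limit, and we determine the minimax error at every sample size. Suppose that $N$ copies of a $d$-dimensional state are measured, at most $k$ at a time and possibly adaptively, and that the target is announced afterwards. If the infidelity is at most $\eps$, the optimal mean squared error is, up to universal constants, $\min\{\eps^2,\delta/[N\log(1+\delta/\eps)]\}$ with $\delta=1/(k+N/d)$, for pure and mixed states alike. For $N\gg1/\eps$, the quantum Cram\'er--Rao rate $\eps/N$ is thus attainable exactly when $N\gtrsim d/\eps$ or $k\gtrsim1/\eps$. We also solve the problem for nonadaptive single-copy measurements. On pure states, adaptivity reduces the number of copies needed to resolve an infidelity by a factor of up to $\sqrt{\log d}$. The lower bounds rest on an anticoncentration inequality that limits how well any measurement can aim its nearly forbidden outcomes at an unknown state.
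\end{abstract}

\maketitle

\begin{table}[h]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
Measurements & States & Variance per copy $v$ & Reference\\
\midrule
Chosen knowing the target & Pure or mixed & $\eps$ & Sec.~\ref{sec:previous}\\
Adaptive, $k$ copies at a time & Pure or mixed & $\ell\big(\eps,(k+N/d)^{-1}\big)$ & Theorem~\ref{thm:adaptive}\\
Nonadaptive, $k$ copies at a time & Pure & $\min\{\ell(\eps,1/k),\ \eps+d/N\}$ & Theorem~\ref{thm:nonadaptive}\\
Nonadaptive, single copies & Mixed & $1/\log(1/\eps)$ & Theorem~\ref{thm:nonadaptive}\\
\bottomrule
\end{tabular}
\caption{The minimax mean squared error is $\min\{\eps^2,v/N\}$ up to universal constants, where $\ell(\eps,\delta)=\delta/\log(1+\delta/\eps)$. In the last three rows the target is announced after the measurements.}
\label{tab:summary}
\end{table}

\section{Introduction}

Randomized measurements allow an experimenter to collect data first and decide later what to estimate~\cite{HKP,Elben}. Zhou and Chen~\cite{ZC} proved that this freedom costs little Fisher information: on any pure state, a $3$-design measurement retains at least one quarter of the quantum Fisher information matrix. Later work found sharp constants for designs and Clifford measurements~\cite{LL,YXZ}, reduced the number of bases to a constant~\cite{LL,XYZ}, and obtained guarantees for few-qubit measurements~\cite{Mao}.

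The main example of Ref.~\cite{ZC} is the fidelity $f=|\!\braket{\phi|\psi}\!|^2$ of an unknown pure state $\psi$ with a target $\phi$. The standard shadow estimator has a variance of order one per copy, even when $f$ is close to $1$. The \emph{local shadow estimator} of Zhou and Chen uses the same data and has variance at most $4f(1-f)$, within a factor of four of the quantum Cram\'er--Rao bound (QCRB). Taken at face value, this would lower the cost of resolving an infidelity $\eps$ from $1/\eps^2$ copies to $1/\eps$, in any dimension.

The local shadow estimator, however, depends on the direction in which $\psi$ deviates from $\phi$. That direction has to be learned from the data, at a cost that the Fisher information does not show. This leads to our question: \emph{after how many copies does the advantage appear, and what precision is possible before then?}

To our knowledge, existing results do not answer it. The bounds for classical shadows~\cite{HKP}, including the sample-optimal ones for pure states~\cite{GPS}, give a mean squared error (MSE) of order $1/N$ with no gain at high fidelity. Common randomized measurements~\cite{CRM} exploit closeness to a known state to save measurement settings, but leave the shot noise in place. The characterization of shadow tomography by the inverse Fisher information~\cite{CGZ} concerns the high-precision regime. The finite-sample guarantee of Ref.~\cite{YXZ} reconstructs the whole state to infidelity $O(d/N)$, and gives nothing when $N<d$. In the other direction, the QCRB takes no account of the fact that the measurement is chosen without knowing the target.

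In this work we determine the minimax MSE up to universal constants, as a function of the number of copies $N$, the dimension $d$, the infidelity bound $\eps$, and the number $k$ of copies that can be measured jointly (Table~\ref{tab:summary}). For single-copy measurements, the QCRB rate sets in at $N\asymp d/\eps$, which is the cost of full pure-state tomography to infidelity $\eps$. No adaptive strategy and no post-processing reaches it sooner. On pure states, a simple quadratic estimator reaches it at that point with any $3$-design. For $N\le d$, the standard shadow estimator can be improved by a factor of order $\log(1/\eps)$ and by no more, whenever nontrivial estimation is possible. Our main contributions are the lower bounds, which hold even if the state is promised to be pure, and a two-stage protocol that matches them on all mixed states.

\section{Informal Overview}
\label{sec:informal}

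We first explain where the rates come from. The arguments of this section are heuristic and are not used in the proofs.

Write $\ket\psi=\sqrt f\ket\phi+\ket{\xi}$ with $\xi\perp\phi$. A randomized measurement determines each coordinate of $\xi$ with variance of order $1/N$, and the infidelity is $|\xi|^2$. Estimating a squared norm from such data has MSE of order $\eps/N+d/N^2$, as in the classical theory of quadratic functionals~\cite{DN,IS}. The Fisher information accounts only for the first term.

There is a second source of information, which does not degrade with $d$. An outcome $s$ that is almost orthogonal to $\phi$ is almost forbidden when $f=1$. For a Haar-random basis in large dimension, the rescaled overlap $z=d|\!\braket{s|\phi}\!|^2$ has density $(fz+1-f)e^{-z}$. Its Fisher information at $1-f=\eps$ is about
\begin{equation}
\int_0^1\frac{\mathrm dz}{z+\eps}\approx\log\frac1\eps .
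\end{equation}
This mixture is familiar from cross-entropy benchmarking~\cite{Boixo}, where Rinott, Shoham and Kalai~\cite{RSK} showed that maximum likelihood improves on the linear estimator.

The effect can be magnified in two ways. Treating $k$ copies as one system turns the infidelity $\eps$ into about $k\eps$. Alternatively, once the state is known to infidelity $d/N$, one can filter out most of its known component, as in postselected metrology~\cite{JA}. A fraction $d/N$ of the copies survives, and their infidelity with the filtered target is about $N\eps/d$. In both cases, a magnification by $1/\delta$ gives an information per copy of
\begin{equation}
\frac1\delta\log\Big(1+\frac\delta\eps\Big)=\frac1\delta\int_\eps^{\eps+\delta}\frac{\mathrm dt}{t}.
\end{equation}
This is the quantum Fisher information at infidelity $t$, roughly $1/t$, averaged over a window of width $\delta$.

To show that nothing does better, we must exclude measurements that place their nearly forbidden outcomes more accurately. After any sequence of rank-one measurements, the posterior density of a pure state is the squared modulus of a holomorphic polynomial times a fixed weight. We prove that such a density cannot concentrate near the zeros of the next measurement (Lemma~\ref{lem:smallball}). We then show that the two sources above are the only ones (Lemma~\ref{lem:information}).

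Section~\ref{sec:prelim} fixes the setting. The theorems are stated and proved in Secs.~\ref{sec:adaptive} and~\ref{sec:nonadaptive}, with two lemmas deferred to the appendices. Section~\ref{sec:examples} gives examples.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Measure-first fidelity estimation}

Throughout, $d\ge2$, $1\le k\le N$ and $0<\eps\le1/4$. The letters $C,c$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Logarithms are natural.

\begin{definition}[Measure-first protocol]
A protocol receives $N$ copies of a state $\rho$ on $\C^d$. It measures them in groups of at most $k$ and keeps only classical data between groups. It is then given a unit vector $\phi$ and outputs an estimate $\hat f$ of $f=\braket{\phi|\rho|\phi}$. The size of each group and its POVM may depend on $N,d,k,\eps$, on a random seed, and on earlier outcomes. The protocol is nonadaptive if they do not depend on earlier outcomes.
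\end{definition}

We take each POVM to have finitely many outcomes once the seed is fixed. This includes Haar-random bases. It loses no generality, because a POVM in finite dimension is a random choice of POVMs with finitely many outcomes~\cite{CDS}.

\begin{definition}[Minimax risk]
We set
\begin{equation}
R_{\rm mixed}=\inf_{\rm protocols}\ \sup_{\phi,\rho:\ 1-f\le\eps}\E(\hat f-f)^2 .
\end{equation}
The risk $R_{\rm pure}$ is defined in the same way with $\rho$ restricted to pure states. A superscript ``$\rm na$'' restricts the infimum to nonadaptive protocols.
\end{definition}

Estimators may be biased. In particular, $\hat f=1$ shows that all four risks are at most $\eps^2$.

Our results involve the logarithmic mean of $\eps$ and $\eps+\delta$,
\begin{equation}
\ell(\eps,\delta)=\frac{\delta}{\log(1+\delta/\eps)}=\bigg(\int_0^1\frac{\mathrm dz}{\eps+z\delta}\bigg)^{-1}.
\end{equation}
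The integral shows that $\ell$ increases with $\delta$ and that
\begin{equation}
\label{eq:ell}
\eps\le\ell(\eps,\delta)\le\eps+\delta,\qquad \ell(\eps,2\delta)\le2\ell(\eps,\delta).
\end{equation}

\subsection{Previous results}
\label{sec:previous}

\subsubsection{Known target}

We use Le Cam's two-point bound~\cite{Tsybakov}. If two hypotheses give data at total variation distance at most $1/2$, and their values of $f$ differ by $\tau$, then every estimator has MSE at least $\tau^2/16$ under one of them.

Apply it to the states $\cos\vartheta_j\ket\phi+\sin\vartheta_j\ket{\phi^\perp}$ with $\vartheta_0=\sqrt\eps$ and $\vartheta_1=\vartheta_0-\frac12\min\{\sqrt\eps,N^{-1/2}\}$. The trace distance between $N$ copies is at most $\sqrt N(\vartheta_0-\vartheta_1)\le1/2$, and the fidelities differ by $\sin(\vartheta_0+\vartheta_1)\sin(\vartheta_0-\vartheta_1)$. Hence
\begin{equation}
\label{eq:QCRB}
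R_{\rm pure}\ge c\min\{\eps^2,\eps/N\}.
\end{equation}
This is the standard finite-sample form of the QCRB. If $\phi$ is known in advance, the rate $\eps/N$ is attained by projecting each copy onto $\phi$.

\subsubsection{Randomized measurements}

Let $s$ be the unit vector returned by a $3$-design measurement on $\rho$. The snapshot $\hat\rho=(d+1)\proj s-\id$ has mean $\rho$~\cite{HKP}. The third-moment formula for designs~\cite{HKP,ZC} gives, for orthonormal $\phi$ and $v$,
\begin{equation}
\label{eq:third}
\E\big[|\!\braket{s|\phi}\!|^2|\!\braket{s|v}\!|^2\big]=\frac{1+\braket{\phi|\rho|\phi}+\braket{v|\rho|v}}{(d+1)(d+2)}.
\end{equation}

For the Haar measurement in dimension $d'$, it is convenient to multiply the outcome by a random phase and by the square root of an independent ${\rm Gamma}(d'+1)$ variable. On a state $\sigma$, the rescaled outcome has the law
\begin{equation}
\label{eq:gaussian}
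\mathsf P_\sigma(\mathrm ds)=\braket{s|\sigma|s}\gamma(\mathrm ds),
\end{equation}
where $\gamma$ is the standard complex Gaussian measure. We always use the Haar measurement in this form.

\section{Adaptive protocols}
\label{sec:adaptive}

Our main result is the following.

\begin{theorem}
\label{thm:adaptive}
For all $d\ge2$, $1\le k\le N$ and $0<\eps\le1/4$,
\begin{equation}
\label{eq:main}
R_{\rm pure}\asymp R_{\rm mixed}\asymp\min\bigg\{\eps^2,\ \frac{\delta}{N\log(1+\delta/\eps)}\bigg\},\qquad \delta=\frac1{k+N/d}.
\end{equation}
One round of adaptivity suffices to attain this rate.
\end{theorem}

Since $R_{\rm pure}\le R_{\rm mixed}$, we prove the upper bound for mixed states and the lower bound for pure states.

\subsection{Optimal protocols}

The following estimators give a large weight to nearly forbidden outcomes. For $0<b\le1$, let $L=\int_0^\infty(z+b)^{-1}e^{-z}\mathrm dz$. Given orthonormal vectors $u,u'$ and a Haar outcome $s$, put $z=|\!\braket{u|s}\!|^2$, $z'=|\!\braket{u'|s}\!|^2$ and
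\begin{equation}
\label{eq:Y}
Y=\frac{(z+b)^{-1}-(1-bL)}{(1+b)L-1},\qquad Y'=\frac{z'-1}{L(z+b)}.
\end{equation}

\begin{lemma}
\label{lem:estimator}
Let $\sigma\succeq0$, not necessarily normalized, and let $t=\Tr\sigma-\braket{u|\sigma|u}$. Then
\begin{equation}
\int Y\,\mathrm d\mathsf P_\sigma=t,\qquad \int Y'\,\mathrm d\mathsf P_\sigma=\braket{u'|\sigma|u'},\qquad
\int(Y^2+Y'^2)\,\mathrm d\mathsf P_\sigma\le C\,\frac{\Tr\sigma+t/b}{\log(1+1/b)}.
\end{equation}
\end{lemma}

\begin{proof}
Extend $u,u'$ to an orthonormal basis. Averaging Eq.~\eqref{eq:gaussian} over the phases of the coordinates of $s$ removes the off-diagonal entries of $\sigma$. The pair $(z,z')$ therefore has density
\begin{equation}
\label{eq:density}
\big[\braket{u|\sigma|u}z+\braket{u'|\sigma|u'}(z'-1)+t\big]e^{-z-z'}.
\end{equation}
The two means follow from $\int_0^\infty z(z+b)^{-1}e^{-z}\mathrm dz=1-bL$ and from the fact that an exponential variable has mean and variance one.

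Restricting the integral defining $L$ to $[0,1]$ gives $L\ge e^{-1}\log(1+1/b)\ge c$. By the strict form of Jensen's inequality, $(1+b)L>1$. The ratio $[(1+b)L-1]/L$ is thus positive and continuous on $(0,1]$, and it tends to $1$ as $b\to0$, so it is at least $c$. As $0\le1-bL\le1$, it follows that
\begin{equation}
Y^2+Y'^2\le CL^{-2}\big[(z+b)^{-2}+1\big](1+z')^2 .
\end{equation}
The density in Eq.~\eqref{eq:density} is at most $(\Tr\sigma+t/b)(z+b)(1+z')e^{-z-z'}$. Integrating the product gives at most $C(\Tr\sigma+t/b)(L+2)/L^2$, which proves the last bound.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:adaptive}]
We give two protocols.

\emph{Protocol A: joint measurements.} Let $k'=\min\{k,\lfloor1/\eps\rfloor\}$, and apply the Haar measurement to $\lfloor N/k'\rfloor$ groups of $k'$ copies. When $\phi$ is announced, average $Y$ over the groups, with $u=\phi^{\otimes k'}$ and $b=k'\eps$. Here $t=1-f^{k'}\le b$. By Lemma~\ref{lem:estimator}, one minus the average estimates $f^{k'}$ with MSE at most $Ck'/[N\log(1+1/b)]$.

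Clip this estimate to $[(1-\eps)^{k'},1]\subseteq[1/4,1]$ and take its $k'$th root, which is a $(4/k')$-Lipschitz function there. The resulting MSE is at most $C\ell(\eps,1/k')/N$. If $k'<k$, then $1/k'\le2\eps$, so $\ell(\eps,1/k')\le3\eps$ by Eq.~\eqref{eq:ell}. In either case,
\begin{equation}
\label{eq:A}
\E(\hat f-f)^2\le C\ell(\eps,1/k)/N .
\end{equation}

\emph{Protocol B: filtering, for $N\ge d$.} Let $h=\max\{\eps,d/N\}\le1$. First apply the Haar measurement to $n=\lfloor N/2\rfloor$ single copies. Form $\bar\rho=\frac1n\sum_i\proj{s_i}-\id$, and let $\proj{\hat\psi}$ be a pure state closest to $\bar\rho$ in operator norm. Define
\begin{equation}
K=\id-(1-\sqrt h)\proj{\hat\psi}.
\end{equation}
On each remaining copy, apply the instrument with Kraus operators $K$ and $\sqrt{\id-K^2}$. If the first outcome occurs, follow it with the Haar measurement. The Haar outcomes then have the subnormalized law $\mathsf P_\sigma$ with $\sigma=K\rho K$.

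When $\phi$ is announced, let $\omega=1-|\!\braket{\hat\psi|\phi}\!|^2$. We bound $\omega$ by the covering argument of Ref.~\cite{GKKT}. For a fixed unit vector $v$, Eq.~\eqref{eq:density} shows that $|\!\braket{v|s_i}\!|^2$ is a mixture of ${\rm Gamma}(1)$ and ${\rm Gamma}(2)$ variables with mean $1+\braket{v|\rho|v}$. Bernstein's inequality and a $1/4$-net of the unit sphere with at most $81^d$ points~\cite{Vershynin} give
\begin{equation}
\Pr[\|\bar\rho-\rho\|>x]\le2\cdot81^de^{-cnx^2},\qquad 0\le x\le1 .
\end{equation}
Hence $\E\min\{1,\|\bar\rho-\rho\|\}^6\le C(d/N)^3$. Also,
\begin{equation}
\sqrt\omega=\big\|\proj{\hat\psi}-\proj\phi\big\|\le2\big\|\bar\rho-\proj\phi\big\|\le2\|\bar\rho-\rho\|+2\sqrt\eps .
\end{equation}
Together with $\omega\le1$, this gives $\E\omega^3\le Ch^3$.

Now condition on $\hat\psi$, and choose a two-dimensional subspace containing $\hat\psi$ and $\phi$. Let $u=K\phi/|K\phi|$, and let $u'$ be a unit vector in this subspace orthogonal to $u$. The operator $O=K^{-1}(\id-\proj\phi)K^{-1}$ is the identity on the orthogonal complement of the subspace. On the subspace it has rank one, annihilates $u$, and has trace $1-\omega+\omega/h$. Therefore
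\begin{equation}
O=\id-\proj u+\kappa\proj{u'},\qquad \kappa=\omega(1/h-1)\ge0,\qquad \Tr(\sigma O)=1-f .
\end{equation}
Take $b=\eps/h$. Assign the value $Y+\kappa Y'$ to each copy that passed the filter, and $0$ to each copy that did not. By Lemma~\ref{lem:estimator}, this value has mean $1-f$. Moreover $t\le\Tr(\sigma O)\le\eps$, and
\begin{equation}
\Tr\sigma\le h+\big\|(\id-\proj{\hat\psi})\rho^{1/2}\big\|_2^2\le h+(\sqrt\omega+\sqrt\eps)^2 .
\end{equation}
The second moment is thus at most $C(1+\omega/h)^3\ell(\eps,h)$. Let $1-\hat f$ be the average value over the $N-n$ copies. Taking the expectation over $\hat\psi$ and using Eq.~\eqref{eq:ell}, we get
\begin{equation}
\label{eq:B}
\E(\hat f-f)^2\le C\ell(\eps,h)/N\le C\ell(\eps,d/N)/N .
\end{equation}

Use Protocol A if $1/k\le d/N$, and Protocol B otherwise. Since $\min\{1/k,d/N\}\le2\delta$, the MSE is at most $C\ell(\eps,\delta)/N$.
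\end{proof}

\subsection{Lower bound}
\label{sec:lower}

We give the protocol a resource that is easier to analyze, namely copies of the $d$-mode coherent state
\begin{equation}
\ket\alpha=e^{-|\alpha|^2/2}\bigoplus_{n\ge0}\frac{\alpha^{\otimes n}}{\sqrt{n!}},\qquad \alpha\in\C^d .
\end{equation}
We call each copy a \emph{pulse}. Counting the photons in a pulse leaves a Poisson number of copies of $\psi=\alpha/|\alpha|$.

A rank-one POVM $\{\proj x\}_x$ on a pulse is called \emph{graded} if each vector $\ket x$ is nonzero and has a definite total photon number, with finitely many vectors for each photon number. Let $\hat a_j^\dagger$ be the creation operators. For $a>0$, define
\begin{equation}
\label{eq:pq}
p_x(\alpha)=|\!\braket{x|\alpha}\!|^2,\qquad
q_x(\alpha)=\sum_{j=1}^d\big|\!\bra x(\hat a_j^\dagger-\bar\alpha_j)\ket\alpha\!\big|^2,\qquad
\Phi_a(\alpha)=\sum_x\frac{q_x^2}{p_x+aq_x},
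\end{equation}
where $0/0=0$. Thus $p_x$ is the probability of outcome $x$, and $q_x$ measures its response to small displacements of $\alpha$. The nearly forbidden outcomes are those with small $p_x/q_x$. We have $\sum_xq_x=d$ (Appendix~\ref{app:identities}), so $\Phi_a\le d/a$.

\begin{lemma}[Anticoncentration]
\label{lem:smallball}
Let $\pi(\alpha)=|Q(\alpha)|^2e^{-\lambda|\alpha|^2}$ be a probability density on $\C^d$, where $Q$ is a holomorphic polynomial and $\lambda>0$. Let $\Lambda\ge\lambda+d$. For every graded POVM and every $a>0$,
\begin{equation}
\label{eq:smallball}
\sum_x\int_{\{p_x\le aq_x\}}\pi\,q_x\le Cd\Lambda a,\qquad
\int\pi\,\Phi_a\le Cd\Lambda\log\Big(e+\frac1{\Lambda a}\Big).
\end{equation}
\end{lemma}

The first inequality says that a polynomial is rarely small compared with its gradient. Kane~\cite{Kane} proved an inequality of this kind for a single polynomial under a Gaussian measure, with a constant that depends on the degree. Here the measure is tilted by an arbitrary polynomial, and summing over a complete POVM removes all dependence on degrees. The proof is in Appendix~\ref{app:smallball}.

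Next, let $\alpha$ and $w$ be independent, each with density proportional to $e^{-\lambda_0|\cdot|^2}$, and let
\begin{equation}
\label{eq:beta}
\beta=\sqrt{1-t}\,\alpha+\sqrt t\,w .
\end{equation}
The vector $\beta$ will determine the target. At most $B$ pulses $\ket\alpha$ are measured one after another with adaptively chosen graded POVMs, producing a record $\mathbf x$. Let $\Phi_{a,i}$ be the function $\Phi_a$ of the POVM used on pulse $i$, and set $\Phi_{a,i}=0$ if that pulse is not measured.

\begin{lemma}[Information bound]
\label{lem:information}
Let $T(\mathbf x,\beta)\in[-1,1]$ be smooth and compactly supported in $\beta$, and zero for all but finitely many $\mathbf x$. For $0<t\le1/2$ and $a=t/\lambda_0$,
\begin{equation}
\label{eq:information}
\Big|\frac{\mathrm d}{\mathrm dt}\E\,T(\mathbf x,\beta)\Big|^2\le\frac C{\lambda_0^2}\bigg[\E\sum_{i=1}^B\Phi_{a,i}(\alpha)+Bd(\lambda_0+B+d)\bigg].
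\end{equation}
\end{lemma}

Recent lower bounds for adaptive few-copy tomography~\cite{KLMR} add up the Fisher information of the separate measurements. In our problem the outcomes share the hidden vector $\alpha$, and the information about $t$ can grow quadratically with their number. The proof of Lemma~\ref{lem:information}, in Appendix~\ref{app:information}, handles this by splitting the score into two martingales. One is integrated by parts in $\alpha$ and the other in $w$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:adaptive}]
Let $c_0<1$ be a small universal constant, to be chosen in Steps 1 and 3. If $\eps<1/N$ or $\eps>c_0\delta$, the claim follows from Eqs.~\eqref{eq:ell} and~\eqref{eq:QCRB}. We therefore assume
\begin{equation}
\label{eq:hard}
1/N\le\eps\le c_0\delta,\qquad\text{which implies}\qquad 1\le N\eps\le c_0d .
\end{equation}

\emph{Step 1: simulation with pulses.} Consider any protocol. Merge consecutive measurements into a round until the round has used at least $k$ copies or the protocol ends. There are at most $\lceil N/k\rceil$ rounds, and each is a POVM on $2k$ copies. Set
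\begin{equation}
\lambda_0=\frac d{200k},\qquad B=2\lceil N/k\rceil,\qquad \psi=\frac\alpha{|\alpha|},\qquad \phi=\frac\beta{|\beta|}.
\end{equation}
Count the photons in each pulse. If there are at least $2k$, perform the next round on $2k$ of them. Otherwise discard the pulse. Stop when the protocol ends or when $B$ pulses have been used. Refining these measurements to rank one makes them graded.

The variable $\lambda_0|\alpha|^2$ is ${\rm Gamma}(d)$, so by Chebyshev's inequality the event $G=\{|\alpha|^2\ge100k\}$ fails with probability at most $4/d$. For $\alpha\in G$, the same inequality shows that each pulse has fewer than $2k$ photons with probability at most $0.011$. By Markov's inequality, more than half of the $B$ pulses do so with probability at most $0.022$. Since $d\ge1/c_0$, the simulation finishes with probability at least $0.95$ for small $c_0$. Given $\alpha$, $\beta$, and photon numbers of which at least half are at least $2k$, its output has the same law as the output of the protocol on $(\psi,\phi)$.

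\emph{Step 2: the information.} Fix the random seed, and let $\eps/4\le t\le\eps/2$. Each amplitude $\braket{x|\alpha}$ is a holomorphic polynomial times $e^{-|\alpha|^2/2}$. Given the first $i-1$ outcomes, the posterior of $\alpha$ therefore has the form required by Lemma~\ref{lem:smallball}, with $\lambda=\lambda_0+i-1$, and the next POVM is fixed. With $\Lambda=\lambda_0+B+d$, we obtain $\E\Phi_{a,i}\le Cd\Lambda\log(e+1/(\Lambda a))$. Our parameters satisfy
\begin{equation}
\label{eq:scales}
Bd/\lambda_0\asymp N,\qquad \Lambda/\lambda_0\asymp1/\delta,\qquad \Lambda a\asymp\eps/\delta .
\end{equation}
Since $\eps\le\delta$, the right side of Eq.~\eqref{eq:information} is at most
\begin{equation}
\mathcal J=CN/\ell(\eps,\delta)\le CN/\eps,
\end{equation}
where $C$ does not depend on $c_0$.

\emph{Step 3: from information to risk.} In this step we use only that $\mathcal J$ bounds Eq.~\eqref{eq:information} and that $\mathcal J\le CN/\eps$. Put
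\begin{equation}
\tau=\min\Big\{\frac\eps4,\frac1{5\sqrt{\mathcal J}}\Big\},\qquad t_0=\frac\eps4,\qquad t_1=t_0+\tau .
\end{equation}
Integrate the derivative of $\E T$ from $t_0$ to $t_1$, and take the supremum over $T$. The laws of $(\mathbf x,\beta)$ at $t_0$ and $t_1$ are then within total variation distance $0.1$, for every seed.

Let $w_\perp$ be the part of $w$ orthogonal to the complex line through $\alpha$. The infidelity between $\psi$ and $\phi$ is $1-f=t|w_\perp|^2/|\beta|^2$. The variables $\lambda_0|w_\perp|^2$ and $\lambda_0|\beta|^2$ are ${\rm Gamma}(d-1)$ and ${\rm Gamma}(d)$, respectively. For large $d$, Chebyshev's inequality gives $|1-f-t|\le C\eps/\sqrt d$ with probability at least $0.98$. By Eq.~\eqref{eq:hard}, $d\ge1/c_0$ and $\mathcal J\le Cc_0d/\eps^2$. We can thus choose $c_0$ so that $C\eps/\sqrt d\le\tau/4$. On this event the promise $1-f\le\eps$ also holds.

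Suppose that the protocol has worst-case MSE below $\tau^2/1600$ on pure states. Whenever the promise holds, it has $|\hat f-f|<\tau/4$ with probability at least $0.99$. The simulation then returns $|1-\hat f-t|<\tau/2$ with probability at least $0.9$, for both $t=t_0$ and $t=t_1$. This contradicts the total variation bound. Hence
\begin{equation}
\label{eq:risk}
R_{\rm pure}\ge\tau^2/1600\ge c\min\{\eps^2,1/\mathcal J\},
\end{equation}
which is the claim.
\end{proof}

\section{Nonadaptive protocols}
\label{sec:nonadaptive}

We now turn to measurements that are fixed in advance, as in Ref.~\cite{ZC}. Here pure and mixed states behave differently.

\begin{theorem}
\label{thm:nonadaptive}
For all $d\ge2$, $1\le k\le N$ and $0<\eps\le1/4$,
\begin{equation}
\label{eq:napure}
R^{\rm na}_{\rm pure}\asymp\min\bigg\{\eps^2,\ \frac1{Nk\log(1+1/(k\eps))},\ \frac\eps N+\frac d{N^2}\bigg\}.
\end{equation}
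The last rate in the minimum is attained by any single-copy $3$-design measurement. For $k=1$ and every $d$,
\begin{equation}
\label{eq:namixed}
R^{\rm na}_{\rm mixed}\asymp\min\bigg\{\eps^2,\ \frac1{N\log(1/\eps)}\bigg\}.
\end{equation}
\end{theorem}

The estimator for $3$-designs is a variant of the quadratic shadow estimator of Grier, Pashayan and Schaeffer~\cite{GPS}. We insert a projector between the two snapshots, which makes the leading term of the variance proportional to the infidelity. It needs neither a preliminary estimate of the state nor an iteration.

\begin{proof}
\emph{Upper bounds.} Protocol A is nonadaptive, so Eq.~\eqref{eq:A} gives the second term of both formulas. For the third term of Eq.~\eqref{eq:napure} we may assume $N\ge2$. Let $\Pi=\id-\proj\phi$, let $\hat\rho_i$ be the snapshots, and define
\begin{equation}
\label{eq:U}
U=\frac1{N(N-1)}\sum_{i\ne j}\bra\phi\hat\rho_i\,\Pi\,\hat\rho_j\ket\phi .
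\end{equation}
The vectors $\Pi\hat\rho_i\ket\phi$ are independent with mean $\mu=\Pi\rho\ket\phi$, and $|\mu|^2=f(1-f)$ for pure $\rho$. By Eq.~\eqref{eq:third}, their covariance operator $\Gamma$ satisfies $\Gamma\preceq2\Pi$. Writing $y_i=\Pi\hat\rho_i\ket\phi-\mu$, we have
\begin{equation}
U-|\mu|^2=\frac2N\sum_i\Re\braket{\mu|y_i}+\frac2{N(N-1)}\sum_{i<j}\Re\braket{y_i|y_j}.
\end{equation}
All the terms are centered and uncorrelated. Therefore
\begin{equation}
\label{eq:Uvar}
\E\big(U-f(1-f)\big)^2\le\frac{4\braket{\mu|\Gamma|\mu}}N+\frac{2\Tr\Gamma^2}{N(N-1)}\le\frac{8f(1-f)}N+\frac{8\Tr\Pi}{N(N-1)} .
\end{equation}
Clip $U$ to $[0,\eps(1-\eps)]$ and apply the inverse of $t\mapsto t(1-t)$ on $[0,\eps]$, which is $2$-Lipschitz. This estimates $1-f$ with the required MSE.

\emph{Lower bound for pure states.} If $\eps<1/N$, Eq.~\eqref{eq:QCRB} suffices. It also suffices if $\eps>c_0\delta$, because one of the last two terms of Eq.~\eqref{eq:napure} is at most $(\eps+2\delta)/N$. So assume Eq.~\eqref{eq:hard} and use the simulation of Sec.~\ref{sec:lower}.

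Once the seed is fixed, round $j$ has a fixed graded POVM, which is repeated until a pulse has enough photons. Denote its function in Eq.~\eqref{eq:pq} by $\Phi_a^{(j)}$. Given $\alpha\in G$, the expected number of uses of this POVM is at most $2$. Outside $G$ we use $\Phi_a\le d/a$. Applying Lemma~\ref{lem:smallball} to the prior, with $\Lambda=2d\ge\lambda_0+d$, gives
\begin{equation}
\E\sum_i\Phi_{a,i}\le2\sum_j\E\Phi_a^{(j)}+\frac4d\cdot\frac{Bd}a\le CBd^2\log\Big(e+\frac1{k\eps}\Big)+CB^2d .
\end{equation}
Here we used $da\asymp k\eps$ and $1/a\le4\lambda_0N\le CBd$. By Eq.~\eqref{eq:scales} and $k\eps\le1$, the right side of Eq.~\eqref{eq:information} is now at most
\begin{equation}
\mathcal J=C\Big[Nk\log\Big(1+\frac1{k\eps}\Big)+\frac{N^2}d\Big]\le\frac{CN}\eps .
\end{equation}
Step 3 of the previous proof gives $R^{\rm na}_{\rm pure}\ge c\min\{\eps^2,1/\mathcal J\}$. This proves Eq.~\eqref{eq:napure}, since $\eps/N\le d/N^2$ under Eq.~\eqref{eq:hard}.

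\emph{Lower bound for mixed states.} We use the qubit case of the depolarized family of Ref.~\cite{ZC}. Draw $\phi$ uniformly from a fixed two-dimensional subspace, and let $\rho_t=(1-t)\proj\phi+t\proj{\phi^\perp}$ on that subspace. Restrict each POVM to the subspace and refine it to rank one. Its elements have total trace $2$, and the squared overlap of each normalized outcome vector with $\phi$ is uniform on $[0,1]$. For $t\le1/4$, the Fisher information of the pair $(\phi,\text{record})$ is therefore at most
\begin{equation}
2N\int_0^1\frac{(1-2z)^2}{t+(1-2t)z}\,\mathrm dz\le4N\log(1/t).
\end{equation}
The total variation distance between two parameter values is at most half the integral of the square root of the Fisher information. The two-point bound, applied to $t=\eps$ and $t=\eps-c\min\{\eps,[N\log(1/\eps)]^{-1/2}\}$, gives Eq.~\eqref{eq:namixed}.
\end{proof}

\section{Examples}
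\label{sec:examples}

\subsection{Onset of the quantum Cram\'er--Rao rate}

Dividing Eq.~\eqref{eq:main} by $\eps/N$ answers the question posed in the introduction.

\begin{corollary}
The optimal MSE of measure-first protocols is $O(\eps/N)$ if and only if $N=O(1/\eps)$, $N=\Omega(d/\eps)$ or $k=\Omega(1/\eps)$. More precisely,
\begin{equation}
\frac{R_{\rm pure}}{\eps/N}\asymp\min\Big\{N\eps,\ \frac z{\log(1+z)}\Big\},\qquad z=\frac1{k\eps+N\eps/d}.
\end{equation}
\end{corollary}

The first case is the one in which $\hat f=1$ is already optimal. For single-copy measurements on $50$ qubits with $\eps=10^{-3}$, the scale $d/\eps$ is about $10^{18}$ copies.

\subsection{Resolving an infidelity with single-copy measurements}

\begin{corollary}
Let $k=1$, and fix a sufficiently small constant $c_1>0$. Up to factors depending only on $c_1$, the number of copies needed for an MSE of at most $c_1\eps^2$ is
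\begin{equation}
\begin{cases}
\min\Big\{\dfrac1{\eps^2\log(1/\eps)},\ \dfrac1\eps\sqrt{\dfrac d{\log d}}\Big\}&\text{adaptive, pure or mixed states},\\[2.5ex]
\min\Big\{\dfrac1{\eps^2\log(1/\eps)},\ \dfrac{\sqrt d}\eps\Big\}&\text{nonadaptive, pure states},\\[2.5ex]
\dfrac1{\eps^2\log(1/\eps)}&\text{nonadaptive, mixed states}.
\end{cases}
\end{equation}
\end{corollary}

\begin{proof}
The last two lines follow directly from Theorem~\ref{thm:nonadaptive}. For the first, $\ell(\eps,\delta)\asymp\min\{\ell(\eps,1),\ell(\eps,d/N)\}$. With $x=N\eps$, the condition $\ell(\eps,d/N)/N\lesssim\eps^2$ reads $x^2\log(1+d/x)\gtrsim d$. The left side is of order $d$ at $x=\sqrt{d/\log d}$, and doubling $x$ multiplies it by a factor between $2$ and $4$.
\end{proof}

\subsection{Models with few parameters}

Suppose that the pure state and the target lie in a subspace of dimension $m\ge2$, which is announced together with the target. In Eq.~\eqref{eq:U}, take $\Pi$ to be the projector onto the part of this subspace orthogonal to $\phi$. Equation~\eqref{eq:Uvar} then holds with $\Tr\Pi=m-1$, although the $3$-design acts on all of $\C^d$. Protocol A does not depend on the dimension, and the lower bound in dimension $m$ applies even if the subspace is known in advance. Hence Eq.~\eqref{eq:napure} holds with $d$ replaced by $m$.

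This is consistent with the simulation of Ref.~\cite{ZC}, where the local shadow estimator already shows its asymptotic variance. The states there lie in a subspace with $m=4$, while $N=5000$ and $1-f\ge0.0073$. Thus $N(1-f)>36$, well above $m$.

\section{Conclusions and outlook}

We determined the minimax error of fidelity estimation when the target is announced after the measurements. The near-optimal Fisher information of randomized measurements turns into near-optimal precision only when there are enough copies to learn the state to infidelity $\eps$, or when about $1/\eps$ copies can be measured jointly. Before that point, the variance per copy is the logarithmic mean of $\eps$ and $\eps+(k+N/d)^{-1}$.

Several questions remain. We did not optimize the constants, and we did not treat nonadaptive measurements on mixed states for $k\ge2$. Our logarithmic gains use Haar measurements, and we do not know whether Clifford measurements provide them for every target. Our model also excludes a quantum memory that persists between groups. Such a memory could collect the copies that pass the filter and measure them jointly, which suggests that the two magnifications $k$ and $N/d$ would then multiply instead of add.

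\appendix

\section{Identities for coherent-state amplitudes}
\label{app:identities}

Let $\partial_j,\bar\partial_j$ be the complex derivatives in $\alpha_j$, and put $D_j=\partial_j-\bar\alpha_j/2$ and $\bar D_j=\bar\partial_j+\alpha_j/2$. They satisfy
\begin{equation}
[\bar D_l,D_j]=-\delta_{jl},\qquad \partial_j(F_1\bar F_2)=(D_jF_1)\bar F_2+F_1\overline{\bar D_jF_2}.
\end{equation}
For an outcome $x$ of a graded POVM, omitting the index $x$, set
\begin{equation}
F=\braket{x|\alpha},\qquad g_j=D_jF,\qquad H_{jl}=D_jD_lF,\qquad r=\sum_{jl}|H_{jl}|^2 .
\end{equation}
Since $D_j\ket\alpha=(\hat a_j^\dagger-\bar\alpha_j)\ket\alpha$, we have $p=|F|^2$ and $q=|g|^2$. The vectors $\ket\alpha$, $D_j\ket\alpha$ and $D_jD_l\ket\alpha$ are the images of $\ket0$, $\hat a_j^\dagger\ket0$ and $\hat a_j^\dagger\hat a_l^\dagger\ket0$ under one displacement operator. Completeness of the POVM therefore gives, for all $\alpha$ and $v\in\C^d$,
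\begin{equation}
\label{eq:sums}
\sum_xp=1,\quad \sum_x|g^Tv|^2=|v|^2,\quad \sum_x|Hv|^2=(d+1)|v|^2,\quad \sum_xq=d,\quad \sum_xr=d(d+1).
\end{equation}
From $\bar D_lF=0$ we get $\bar D_lg_j=-\delta_{jl}F$ and $\bar D_mH_{jl}=-\delta_{mj}g_l-\delta_{ml}g_j$. The product rule then yields
\begin{align}
\partial_jp&=g_j\bar F,& \partial_j\bar\partial_lp&=g_j\bar g_l-\delta_{jl}p,\qquad \partial_j\partial_lp=H_{jl}\bar F,\label{eq:dp}\\
\partial_jq&=(H\bar g)_j-g_j\bar F,& \partial_j\bar\partial_lq&=(HH^\dagger)_{jl}-2g_j\bar g_l+\delta_{jl}(p-q).\label{eq:dq}
\end{align}
In terms of the gradient and Laplacian on $\mathbb R^{2d}$, these imply
\begin{equation}
\label{eq:real}
|\nabla p|^2=4pq,\qquad \nabla^2p=4(q-dp),\qquad |\nabla q|\le2\sqrt q(\sqrt r+\sqrt p).
\end{equation}

\section{Proof of Lemma~\ref{lem:smallball}}
\label{app:smallball}

By Eq.~\eqref{eq:sums}, $\nu(x,\alpha)=\pi(\alpha)q_x(\alpha)/d$ is a probability law on pairs $(x,\alpha)$. Let $y=p/q$ and $b=1/\Lambda<1$. The first claim is $\nu(y\le a)\le C\Lambda a$, for which we may assume $a\le b$.

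\emph{A pointwise inequality.} Fix $x$ and $\eta>0$, and define
\begin{equation}
S_a=p+aq+\eta,\qquad W=\log(S_b/S_a),\qquad \mathcal L=\sum_{jl}\bar g_jg_l\,\partial_j\bar\partial_l .
\end{equation}
At a point with $q>0$, let $n=\bar g/\sqrt q$ and $\varrho=|Hn|\le\sqrt r$. At that point $\mathcal L=q\,\partial_n\bar\partial_n$, where $\partial_n=\sum_jn_j\partial_j$ and $n$ is held fixed. Equations~\eqref{eq:dp} and~\eqref{eq:dq} give
\begin{equation}
\partial_nS_a=\sqrt q\,\big[(1-a)\bar F+a\,n^THn\big],\qquad
\partial_n\bar\partial_nS_a=q+a\varrho^2-(1-a)p-3aq .
\end{equation}
Thus $|\partial_nS_a|\le\sqrt q(\sqrt p+a\varrho)$, and $\partial_n\bar\partial_nS_a$ lies between $q+a\varrho^2-3S_a$ and $q+a\varrho^2$. The same holds with $b$ in place of $a$. We also have
\begin{equation}
(p+aq)(q+a\varrho^2)-q(\sqrt p+a\varrho)^2=a(q-\sqrt p\,\varrho)^2\ge\tfrac12aq^2-ap\varrho^2 .
\end{equation}
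Using $4apq\le S_a^2$ and $S_b\ge bq$, we obtain
\begin{equation}
\mathcal L\log S_a\ge\frac{aq^3}{2S_a^2}-\frac r4-3q,\qquad
\mathcal L\log S_b\le\frac{q(q+b\varrho^2)}{S_b}\le\Lambda q+r .
\end{equation}
Subtracting gives an inequality that holds trivially where $q=0$ as well:
\begin{equation}
\label{eq:pointwise}
\frac{aq^3}{2S_a^2}\le-\mathcal LW+(\Lambda+3)q+\frac54r .
\end{equation}

\emph{Integration by parts.} Write $\pi=|P|^2$ with $P=Qe^{-\lambda|\alpha|^2/2}$, and let $v_j=(\partial_j-\lambda\bar\alpha_j/2)P$. Then
\begin{equation}
\partial_j\pi=v_j\bar P,\qquad \partial_j\bar\partial_l\pi=v_j\bar v_l-\lambda\delta_{jl}\pi .
\end{equation}
Integrating the trace of the second identity gives $\int|v|^2=\lambda d$.

The function $W$ is smooth with bounded derivatives up to second order, and $\pi g_l\bar g_j$ is a Schwartz function. Hence $\int\pi\,\mathcal LW=\int W\,\Xi$, where $\Xi=\sum_{jl}\partial_j\bar\partial_l(\pi g_l\bar g_j)$. The identities of Appendix~\ref{app:identities} give
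\begin{equation}
\sum_l\bar\partial_l(g_l\bar g_j)=(\bar Hg)_j-dF\bar g_j,\qquad
\sum_{jl}\partial_j\bar\partial_l(g_l\bar g_j)=d^2p+r-(2d+1)q .
\end{equation}
Expanding $\Xi$ by the product rule and completing a square, we find
\begin{equation}
\Xi=\big|g^\dagger v-dP\bar F\big|^2+\pi r+2\Re\big(\bar P\,g^T\bar Hv\big)-(\lambda+2d+1)\pi q .
\end{equation}
The first two terms are nonnegative, and the third is at least $-2\sqrt{\pi q}\,|H\bar v|$. As $W\ge0$, the inequality of arithmetic and geometric means gives
\begin{equation}
\label{eq:parts}
-W\Xi\le(\lambda+2d+1)\pi qW+(d+1)\pi qW^2+\frac{|H\bar v|^2}{d+1}.
\end{equation}
The vector $v$ does not depend on $x$. By Eq.~\eqref{eq:sums}, the last term therefore sums over $x$ to $|v|^2$.

Multiply Eq.~\eqref{eq:pointwise} by $\pi/d$, integrate, insert Eq.~\eqref{eq:parts}, and sum over $x$. The result is
\begin{equation}
\E_\nu\frac{aq^2}{2S_a^2}\le\Lambda+3+\tfrac54(d+1)+\lambda+(\lambda+2d+1)\E_\nu W+(d+1)\E_\nu W^2\le C\Lambda(1+\E_\nu W^2).
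\end{equation}
For every $\eta$ we have $W\le\log[(y+b)/(y+a)]$. As $\eta\to0$, the function $aq^2/S_a^2$ increases to $a/(y+a)^2$, which is at least $1/(4a)$ when $y\le a$. Therefore
\begin{equation}
\label{eq:bootstrap}
\nu(y\le a)\le C\Lambda a\Big(1+\E_\nu\log^2\frac{y+b}{y+a}\Big),\qquad 0<a\le b .
\end{equation}

\emph{Removing the logarithm.} We use Eq.~\eqref{eq:bootstrap} twice. First, $(y+b)/(y+a)\le b/a$, so $\nu(y\le bz)\le Cz(1+\log^2z)$ for $0<z\le1$. This tail bound implies $\E_\nu\log^2(1+b/y)\le C$. Second, $(y+b)/(y+a)\le1+b/y$, so Eq.~\eqref{eq:bootstrap} now gives $\nu(y\le a)\le C\Lambda a$.

Finally, for every $a>0$,
\begin{equation}
\frac1d\int\pi\,\Phi_a=\E_\nu\frac1{y+a}=\int_0^\infty\frac{\nu(y\le z)}{(z+a)^2}\,\mathrm dz\le\int_0^{1/\Lambda}\frac{C\Lambda}{z+a}\,\mathrm dz+\Lambda,
\end{equation}
which gives the second claim. \qed

\section{Proof of Lemma~\ref{lem:information}}
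\label{app:information}

In this appendix, vectors, dot products and divergences refer to $\mathbb R^{2d}$. Let $p_i,q_i$ be the functions in Eq.~\eqref{eq:pq} for the $i$th outcome. The likelihood of the record is $\mathbf p=\prod_ip_i$. For almost every $\alpha$, all of the countably many possible $p_i$ are positive. Let $\E_i$ be the expectation over the $i$th outcome, given $\alpha$ and the earlier outcomes. For a pulse that is not measured, we set $p_i=1$ and take all increments below to be zero.

\emph{Splitting the score.} Fix $\eta>0$, and define
\begin{equation}
\zeta_i=\nabla\log p_i,\qquad S_i=p_i+aq_i+\eta,\qquad \chi_i=p_i/S_i,\qquad m_i=\E_i[\chi_i\zeta_i],\qquad \xi_i=\chi_i\zeta_i-m_i .
\end{equation}
Let $V_i=\sum_{j\le i}\zeta_j$, $A_i=\sum_{j\le i}\xi_j$ and $Z_i=V_i-A_i$. We omit the index when $i=B$. Then $\nabla\mathbf p=\mathbf p(A+Z)$, and $Z$ collects the contribution of the nearly forbidden outcomes.

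We first check regularity. By Eq.~\eqref{eq:dp}, the first and second derivatives of $p$ are bounded by a $d$-dependent multiple of $p+q+r$. The series $\sum_x(p+q+r)$ has a constant sum, so it converges locally uniformly by Dini's theorem. For fixed $\eta$, the function $\chi$ and its gradient are bounded uniformly in $x$. Hence $\sum_xp$ and $m_i=\sum_x\chi\nabla p$ can be differentiated term by term. For each record, $\mathbf pA$ and $\mathbf pZ$ extend to bounded $C^1$ vector fields with bounded derivatives.

In particular $\E_i\zeta_i=\sum_x\nabla p=0$, so $V_i$, $A_i$ and $Z_i$ are martingales given $\alpha$. By Eqs.~\eqref{eq:sums} and~\eqref{eq:dp}, for any vector $v$ determined by $\alpha$ and the earlier outcomes,
\begin{equation}
\label{eq:cov}
\E_i(\xi_i\cdot v)^2\le\E_i(\zeta_i\cdot v)^2\le4|v|^2,\qquad \E_i|\xi_i|^2+|m_i|^2\le\E_i|\zeta_i|^2\le4d .
\end{equation}
Consequently $\E|V_i|^2$ and $\E|A_i|^2$ are at most $4Bd$.

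\emph{Two integrations by parts.} Each real coordinate of $\alpha$ and $w$ has variance $1/(2\lambda_0)$. The Gaussian interpolation formula (Price's theorem~\cite{Price}) gives
\begin{equation}
\frac{\mathrm d}{\mathrm dt}\E\,T=-\frac1{4\lambda_0\sqrt{1-t}}\sum_{\mathbf x}\E_{\alpha,w}\big[\nabla\mathbf p(\alpha)\cdot\nabla T(\mathbf x,\beta)\big].
\end{equation}
Substitute $\nabla\mathbf p=\mathbf pA+\mathbf pZ$. In the first term, write $\nabla T=\nabla_\alpha T/\sqrt{1-t}$ and integrate by parts in $\alpha$. In the second, write $\nabla T=\nabla_wT/\sqrt t$ and integrate by parts in $w$. This yields
\begin{equation}
\label{eq:score}
\frac{\mathrm d}{\mathrm dt}\E\,T=-\frac1{2\sqrt{1-t}}\,\E\bigg[T\Big(\frac{\alpha\cdot A-M/(2\lambda_0)}{\sqrt{1-t}}+\frac{w\cdot Z}{\sqrt t}\Big)\bigg],\qquad M=\dv A+V\cdot A .
\end{equation}
Since $|T|\le1$ and $t\le1/2$, it remains to bound the second moments of $\alpha\cdot A$, $w\cdot Z/\sqrt t$ and $M/\lambda_0$.

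\emph{The first two terms.} By orthogonality of martingale increments and Eq.~\eqref{eq:cov},
\begin{equation}
\label{eq:term1}
\E(\alpha\cdot A)^2\le4B\,\E|\alpha|^2=4Bd/\lambda_0 .
\end{equation}
The increment of $Z_i$ is $(1-\chi_i)\zeta_i$ minus its conditional mean. Its conditional second moment is at most $4\sum_xq(1-\chi)^2$. This is bounded by $4d$, and as $\eta\to0$ it tends to $4\sum_xa^2q^3/(p+aq)^2\le4a\Phi_{a,i}$. The vector $w$ is independent of $Z$, and $a=t/\lambda_0$. Dominated convergence therefore gives
\begin{equation}
\label{eq:term2}
\limsup_{\eta\to0}\frac{\E(w\cdot Z)^2}t=\limsup_{\eta\to0}\frac{\E|Z|^2}{2\lambda_0t}\le\frac2{\lambda_0^2}\E\sum_i\Phi_{a,i}.
\end{equation}

\emph{The divergence term.} Let $\theta_i=\dv(\chi_i\nabla p_i)/p_i=\dv(\chi_i\zeta_i)+\chi_i|\zeta_i|^2$. Termwise differentiation gives $\dv m_i=\E_i\theta_i$. Expanding $V\cdot A$, we obtain
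\begin{equation}
M=\sum_i\Big[\theta_i-\E_i\theta_i+\zeta_i\cdot(A_{i-1}-m_i)+\xi_i\cdot V_{i-1}\Big].
\end{equation}
Each bracket has conditional mean zero, so Eq.~\eqref{eq:cov} implies $\E M^2\le C\sum_i\E\theta_i^2+CB^2d$. Omitting the index $i$ and using Eq.~\eqref{eq:real},
\begin{equation}
\theta=\frac{4(q-dp)}S+\frac{4q(aq+\eta)}{S^2}-\frac{a\,\nabla q\cdot\nabla p}{S^2}.
\end{equation}
Since $p\le S$, $aq+\eta\le S$ and $4apq\le S^2$, it follows that
\begin{equation}
\sqrt p\,|\theta|\le\frac{8q}{\sqrt{p+aq}}+(4d+1)\sqrt p+\sqrt r .
\end{equation}
Squaring and summing over $x$ with Eq.~\eqref{eq:sums} gives $\E_i\theta_i^2\le C(\Phi_{a,i}+d^2)$, uniformly in $\eta$. Therefore
\begin{equation}
\label{eq:term3}
\E M^2\le C\Big[\E\sum_i\Phi_{a,i}+Bd(B+d)\Big].
\end{equation}
Apply the Cauchy--Schwarz inequality to Eq.~\eqref{eq:score}, insert Eqs.~\eqref{eq:term1}, \eqref{eq:term2} and~\eqref{eq:term3}, and let $\eta\to0$. This proves Eq.~\eqref{eq:information}. \qed

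\end{document}
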